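# A short proof of local convergence for variance-minimizing policy iteration with a corrected tie rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the policy iteration algorithm of Xia (2016) for minimizing the steady state variance of a finite Markov decision process that is irreducible under every deterministic stationary policy. The main theorem of that paper asserts convergence to a local minimum among randomized policies. As stated it is false: in a two-state example the algorithm stops at a global maximum. We prove that the algorithm always terminates, and that its output is a local minimum exactly when no tied action changes the mean reward. For fixed transition probabilities, this holds for almost every state–action reward function. With one change to the handling of ties, the theorem holds for every reward function and every initial policy. A correction of this kind is already known from Hu and Xia (2025). Our contribution is a simpler proof, consisting of one identity and one application of the Cauchy–Schwarz inequality. It uses no derivatives and gives an explicit radius of optimality.

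**Keywords:** Markov decision process; Variance criterion; Policy iteration; Local optimality; Tie-breaking

## 1. Introduction

The steady state variance of a Markov decision process (MDP) measures how much the reward fluctuates around its long-run mean. Since the mean depends on the policy, minimizing the variance is not an average cost problem. The classical treatments use mathematical programming over state–action frequencies (Filar, Kallenberg, & Lee, 1989; Sobel, 1994). In these variables the variance is concave, and it can have several local minima.

Xia (2016) proposed a policy iteration algorithm that freezes the mean during each improvement step. The main theorem of that paper, Theorem 5, asserts that the algorithm converges to a local minimum in the randomized policy space. Its proof derives a difference formula for deterministic policies, a second one for mixed policies, and a derivative formula. It then infers local optimality from the nonnegativity of all directional derivatives. This inference fails when a derivative is zero, because the second-order term can be negative.

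Later work has recognized this difficulty. Xia and Ma (2023) observed that a fixed point of the iteration need not be a local minimum with respect to the frozen mean. The closest work is Hu and Xia (2025), on mean–variance team stochastic games, where a single agent gives an MDP. They show that a first-order stationary policy need not be locally optimal, and they repair the algorithm by searching through all combinations of tied actions. Beyond the difference formula, their argument has four stages:

1. a derivative formula (their Lemma 2);
2. convergence to a first-order stationary point (Theorem 2);
3. a characterization of local optimality by uniform invariance of the mean along all directions of zero derivative (Proposition 1);
4. a passage from deterministic to randomized directions (Lemma 3).

Li, Metel, and Takeda (2025) found a similar gap in the classical analysis of the K-means algorithm and closed it by reassigning a single tied point.

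In this paper, we replace these stages by one inequality. Let $B$ and $D$ be the advantage functions of a deterministic policy for the reward and for its squared deviation from the mean. If another policy departs from it with probability at most $d$ in each state, then the variance changes by

$$\mathbb E[D]-(\mathbb E[B])^2\;\ge\;\mathbb E[D-dB^2].$$

The left side shows that the algorithm descends. The right side reduces local optimality to comparing $D$ with $B^2$ entry by entry, and it handles all randomized directions at once.

Theorem 5 of Xia (2016) cannot be proved as printed, and Section 4 gives a counterexample. Under the assumptions of that paper, we determine exactly when its conclusion holds for the original algorithm. We also prove the full conclusion, with no further assumption, for the algorithm with a corrected tie rule.

Several ingredients are borrowed. The variance difference formula is due to Xia (2016) and rests on the standard performance difference formula (Cao, 2007). Both are reproved below. The use of both advantage functions, and the idea of escaping through a tie that changes the mean, appear in Hu and Xia (2025). Changing only one state parallels Li et al. (2025). What is new, as far as we know, is the lower bound above, the short proof it gives, and the explicit radius.

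Section 2 fixes the model, Section 3 contains the proofs, Section 4 works through two examples, and Section 5 concludes.

## 2. Problem formulation

The state space $\mathcal S$ and the action space $\mathcal A$ are finite. Action $a$ in state $i$ earns the reward $r(i,a)$ and leads to state $j$ with probability $p^a(i,j)$. Let $\Psi$ be the finite set of deterministic policies $\mathcal L:\mathcal S\to\mathcal A$. **Throughout, the chain is assumed irreducible under every $\mathcal L\in\Psi$.** This follows from the ergodicity assumed by Xia (2016).

A stationary randomized policy $\theta$ chooses $a$ in state $i$ with probability $\theta_{i,a}$. Deterministic policies are special cases. The transition matrix of $\theta$ dominates a positive multiple of that of some deterministic policy. It is therefore irreducible and has a unique stationary distribution $\pi^\theta$, all of whose entries are positive. For $f:\mathcal S\times\mathcal A\to\mathbb R$, the long-run average of $f$ is

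$$\mathbb E^\theta[f]:=\sum_{i,a}\pi^\theta(i)\,\theta_{i,a}\,f(i,a).$$

The mean and the steady state variance of the reward are

$$\eta^\theta:=\mathbb E^\theta[r],\qquad \eta_\sigma^\theta:=\mathbb E^\theta[(r-\eta^\theta)^2].$$

We drop the superscript for the current deterministic policy $\mathcal L$.

The distance from $\theta$ to $\mathcal L$ is

$$d(\theta,\mathcal L):=\max_{i}\,(1-\theta_{i,\mathcal L(i)}).$$

For $\mathcal L'\in\Psi$, the mixed policy $\mathcal L^\delta_{\mathcal L'}$ follows $\mathcal L'$ with probability $\delta$ and $\mathcal L$ with probability $1-\delta$ at each stage. Its distance to $\mathcal L$ is at most $\delta$.

## 3. Analysis and optimization

We first prove the basic inequality. We then read off the local optima and apply the result to the algorithm.

### 3.1. Variance difference formula and lower bound

Fix $\mathcal L\in\Psi$, with transition matrix $\boldsymbol P$ and stationary distribution $\boldsymbol\pi$. A *potential* of $f:\mathcal S\times\mathcal A\to\mathbb R$ is a solution $g$ of the Poisson equation

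$$g(i)=f(i,\mathcal L(i))-\mathbb E^{\mathcal L}[f]+\sum_j p^{\mathcal L(i)}(i,j)\,g(j),\qquad i\in\mathcal S. \tag{1}$$

By irreducibility, the kernel of $\boldsymbol I-\boldsymbol P$ consists of the constant vectors, so its range is the hyperplane $\{\boldsymbol u:\boldsymbol\pi\boldsymbol u=0\}$. Hence $g$ exists and is unique up to an additive constant. The *advantage* of $f$ is

$$H_f(i,a):=f(i,a)-\mathbb E^{\mathcal L}[f]+\sum_j p^a(i,j)\,g(j)-g(i). \tag{2}$$

It does not depend on that constant, and by (1) it vanishes when $a=\mathcal L(i)$. We use two advantages,

$$B:=H_r,\qquad D:=H_{(r-\eta)^2}.$$

**Lemma 1.** *For every stationary randomized policy $\theta$, with $d=d(\theta,\mathcal L)$,*

$$\eta_\sigma^\theta-\eta_\sigma\;=\;\mathbb E^\theta[D]-\big(\mathbb E^\theta[B]\big)^2\;\ge\;\mathbb E^\theta[D-dB^2]. \tag{3}$$

**Proof.** Apply $\mathbb E^\theta$ to (2). The two terms containing $g$ cancel because $\pi^\theta$ is stationary, so

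$$\mathbb E^\theta[H_f]=\mathbb E^\theta[f]-\mathbb E^{\mathcal L}[f]. \tag{4}$$

In particular,

$$\mathbb E^\theta[B]=\eta^\theta-\eta,\qquad \mathbb E^\theta[D]=\mathbb E^\theta[(r-\eta)^2]-\eta_\sigma=\eta_\sigma^\theta+(\eta^\theta-\eta)^2-\eta_\sigma .$$

This gives the equality in (3). Let $\chi(i,a)$ be the indicator of $a\ne\mathcal L(i)$. Then $B=\chi B$ and $\mathbb E^\theta[\chi]\le d$, so the Cauchy–Schwarz inequality gives

$$\big(\mathbb E^\theta[B]\big)^2\le \mathbb E^\theta[\chi]\;\mathbb E^\theta[B^2]\le d\,\mathbb E^\theta[B^2].\qquad\square$$

### 3.2. Local optimality condition

**Definition 1** (Xia, 2016). A policy $\mathcal L\in\Psi$ is a *local optimum* if, for some $\Delta\in(0,1]$, every mixed policy $\mathcal L^\delta_{\mathcal L'}$ with $\mathcal L'\in\Psi$ and $0<\delta<\Delta$ has variance at least $\eta_\sigma$.

**Theorem 1.** *A policy $\mathcal L\in\Psi$ is a local optimum if and only if every pair $(i,a)$ satisfies*

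$$D(i,a)>0\quad\text{or}\quad D(i,a)=B(i,a)=0. \tag{5}$$

*More precisely:*

*(a) If every pair satisfies (5), then $\eta_\sigma^\theta\ge\eta_\sigma$ for all stationary randomized $\theta$ with $d(\theta,\mathcal L)\le\Delta$, where*

$$\Delta:=\min\Big(\{1\}\cup\Big\{\frac{D(i,a)}{B(i,a)^2}:B(i,a)\ne0\Big\}\Big)>0. \tag{6}$$

*(b) If $(i,a)$ violates (5), let $\mathcal L'$ use $a$ in state $i$ and agree with $\mathcal L$ elsewhere. Then $\mathcal L^\delta_{\mathcal L'}$ has variance strictly less than $\eta_\sigma$ for every $\delta\in(0,1]$.*

**Proof.** (a) By (5), $\Delta>0$ and $D\ge\Delta B^2$ at every pair. Hence the right side of (3) is nonnegative when $d\le\Delta$.

(b) Put $\theta=\mathcal L^\delta_{\mathcal L'}$. Among the pairs that $\theta$ uses, $B$ and $D$ vanish except at $(i,a)$, which has weight $x=\delta\pi^\theta(i)>0$. By (3),

$$\eta_\sigma^\theta-\eta_\sigma=xD(i,a)-x^2B(i,a)^2 .$$

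Since (5) fails, $D(i,a)\le0$, and $D(i,a)$ and $B(i,a)$ are not both zero. The difference is therefore negative. $\square$

Call $(i,a)$ a *critical tie* of $\mathcal L$ if $D(i,a)=0$ and $B(i,a)\ne0$. Condition (5) says that $D\ge0$ and there is no critical tie. By (4), $B(i,a)\neq0$ holds exactly when switching state $i$ alone to action $a$ changes the mean reward.

### 3.3. Iterative optimization algorithm

The improvement step of Xia (2016, Eq. (46)) minimizes $(r(i,a)-\eta)^2+\sum_jp^a(i,j)g_\sigma(j)$ over $a$, where $g_\sigma$ is a potential of $(r-\eta)^2$. This expression differs from $D(i,a)$ by a term independent of $a$, so the algorithm can be written as follows.

**Algorithm 1** (Xia, 2016).

- *Initialization:* Take any $\mathcal L\in\Psi$.
- *Evaluation:* Compute $D$ for $\mathcal L$.
- *Improvement:* For each $i$, choose $\mathcal L'(i)\in\operatorname{argmin}_a D(i,a)$, with $\mathcal L'(i)=\mathcal L(i)$ whenever $\mathcal L(i)$ is a minimizer.
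- *Stopping rule:* If $\mathcal L'=\mathcal L$, output $\mathcal L$. Otherwise replace $\mathcal L$ by $\mathcal L'$ and return to the evaluation step.

**Algorithm 2** (corrected tie rule). Proceed as in Algorithm 1, but compute $B$ before stopping. If $\mathcal L$ has a critical tie $(i,a)$, set $\mathcal L(i):=a$ for one such pair and return to the evaluation step. Otherwise output $\mathcal L$.

The extra move also selects a minimizer of $D(i,\cdot)$, so the two algorithms differ only in how they break ties.

**Theorem 2.** *From any initial policy, each algorithm strictly reduces the variance at every change of policy and stops after finitely many steps. Moreover:*

*(a) The output of Algorithm 1 is a local optimum if and only if it has no critical tie.*

*(b) The output of Algorithm 2 is always a local optimum.*

*Whenever the output is a local optimum, it minimizes the variance among all stationary randomized policies within the distance (6).*

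**Proof.** Suppose the improvement step gives $\mathcal L'\ne\mathcal L$. Then $D(i,\mathcal L'(i))\le D(i,\mathcal L(i))=0$ for all $i$, strictly wherever the action changes. By (3),

$$\eta_\sigma^{\mathcal L'}-\eta_\sigma\le\mathbb E^{\mathcal L'}[D]<0 .$$

The extra move of Algorithm 2 reduces the variance by Theorem 1(b) with $\delta=1$. Since $\Psi$ is finite, both algorithms stop.

At the output, $\mathcal L(i)$ minimizes $D(i,\cdot)$ for each $i$, so $D\ge0$. Thus (5) holds exactly when there is no critical tie, which is always so for Algorithm 2. Theorem 1 gives the remaining claims. $\square$

This completes the proof of the convergence theorem. It follows that the original algorithm fails only for exceptional rewards.

**Corollary 1.** *Fix the transition probabilities. For Lebesgue-almost every $r\in\mathbb R^{\mathcal S\times\mathcal A}$, Algorithm 1 stops at a local optimum from every initial policy.*

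**Proof.** Fix $\mathcal L$ and a pair with $a\ne\mathcal L(i)$. Then $D(i,a)$ is a polynomial in $r$. The quantities $\eta$, $\eta_\sigma$ and $g_\sigma$ do not involve the entry $r(i,a)$, so the coefficient of $r(i,a)^2$ is $1$. The zero set of this polynomial therefore has measure zero. Outside the finite union of these sets, no policy has a critical tie, and Theorem 2(a) applies. $\square$

Rewards that do not depend on the action form a null set when $|\mathcal A|>1$, so for them one must use Theorem 2 directly.

**Remark 1.** Every output of Algorithm 1 has $D\ge0$. Since $\mathbb E^\theta[B^2]\le d\max B^2$, inequality (3) gives

$$\eta_\sigma^\theta\ge\eta_\sigma-d(\theta,\mathcal L)^2\max_{i,a}B(i,a)^2\qquad\text{for all }\theta .$$

So even with critical ties, the variance cannot decrease to first order. This is what the derivative argument of Xia (2016) establishes.

**Remark 2.** The two optimality properties in Xia (2016, Theorems 3 and 4) also follow. A policy of minimum variance in $\Psi$ has $D\ge0$, by Theorem 1(b) with $\delta=1$.

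Deterministic policies also attain the minimum over stationary randomized policies, even for action-dependent rewards. Given $\theta$, put $f=(r-\eta^\theta)^2$ and choose $\mathcal L\in\Psi$ minimizing $\mathbb E^{\mathcal L}[f]$. Applying (4) to single-state changes of $\mathcal L$ gives $H_f\ge0$. Applying it to $\theta$ gives $\eta_\sigma^\theta=\mathbb E^\theta[f]\ge\mathbb E^{\mathcal L}[f]\ge\eta_\sigma^{\mathcal L}$. This fact goes back to Filar et al. (1989), and the argument is essentially that of Xia and Ma (2023).

**Remark 3.** The same proof gives the local optimality guarantee of Hu and Xia (2025) in their own setting. They minimize $\beta\eta_\sigma-\eta$ with $\beta>0$. By (3) and (4), this criterion changes by

$$\mathbb E^\theta[\beta D-B]-\big(\mathbb E^\theta[\sqrt\beta\,B]\big)^2 .$$

Hence Lemma 1 and Theorems 1 and 2 hold for it with $(\beta D-B,\sqrt\beta\,B)$ in place of $(D,B)$.

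In a team game, each agent faces an MDP once the other policies are fixed. Their modified algorithm stops at a deterministic joint policy where, for each agent, $\beta D-B\ge0$ and no combination of tied actions changes the mean. In particular, no agent has a critical tie. Theorem 1(a), with the smallest of the agents' radii, shows that no agent can improve by a small unilateral randomization. This is their local Nash equilibrium property. Their Proposition 1 also treats first-order stationary policies that are themselves randomized, which we do not consider.

## 4. Numerical experiment

**A counterexample to the original statement.** Let $\mathcal S=\{1,2\}$ and $\mathcal A=\{a_1,a_2\}$, with $r(1,\cdot)=1$ and $r(2,\cdot)=-1$. In both states, let

$$p^{a_1}(i,\cdot)=(\tfrac12,\tfrac12),\qquad p^{a_2}(i,\cdot)=(\tfrac34,\tfrac14).$$

All transition probabilities are positive, so the assumptions of Xia (2016) hold. Under $\mathcal L=[a_1,a_1]$ we have $\eta=0$ and $(r-\eta)^2\equiv1$. Hence $\eta_\sigma=1$ and $D\equiv0$, and Algorithm 1 started at $\mathcal L$ stops immediately.

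Mixing with $\mathcal L'=[a_2,a_2]$ gives the stationary distribution $(\frac12+\frac\delta4,\frac12-\frac\delta4)$. The mean is $\delta/2$ and the variance is

$$1-\delta^2/4<1\qquad\text{for every }\delta\in(0,1].$$

So $\mathcal L$ is not a local optimum. It is in fact a global maximum, since every policy has variance $1-(\eta^\theta)^2$.

Algorithm 2 finds $B(i,a_2)=\frac12$ in both states. Switching state 1 gives $[a_2,a_1]$, with variance $\frac89$. An ordinary improvement step then gives $[a_2,a_2]$, with variance $\frac34$. There $D(i,a_1)=\frac12$ and $B(i,a_1)=-\frac12$, so the algorithm stops. Formula (6) gives $\Delta=1$, which certifies a global minimum.

**The example of Xia (2016).** This model has three states, the action-independent rewards $(10,1,2)$, and the transition probabilities in Table 1. Algorithm 1 can stop at $\mathcal L=[a_1,a_1,a_1]$, which is not globally optimal. For this policy,

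$$\boldsymbol\pi=\tfrac1{98}(75,12,11),\qquad\eta=8,\qquad\eta_\sigma=\tfrac{642}{49}.$$

Potentials of $r$ and $(r-\eta)^2$ are $(10,0,0)$ and $\frac1{49}(0,2410,2050)$, respectively.

**Table 1.** Advantages at the policy $[a_1,a_1,a_1]$.

| $(i,a)$ | $p^a(i,\cdot)$ | $B$ | $49D$ | $D/B^2$ (rounded) |
|---|---|---|---|---|
| $(1,a_1)$ | (0.8, 0.1, 0.1) | 0 | 0 | – |
| $(1,a_2)$ | (0.1, 0.7, 0.2) | −7 | 1651 | 0.688 |
| $(1,a_3)$ | (0.1, 0.3, 0.6) | −7 | 1507 | 0.628 |
| $(2,a_1)$ | (0.7, 0.1, 0.2) | 0 | 0 | – |
| $(2,a_2)$ | (0.1, 0.8, 0.1) | −6 | 1482 | 0.840 |
| $(2,a_3)$ | (0.1, 0.1, 0.8) | −6 | 1230 | 0.697 |
| $(3,a_1)$ | (0.6, 0.3, 0.1) | 0 | 0 | – |
| $(3,a_2)$ | (0.2, 0.6, 0.2) | −4 | 928 | 1.184 |
| $(3,a_3)$ | (0, 0.1, 0.9) | −6 | 1158 | 0.656 |

Condition (5) holds, so this policy is a local optimum, as reported in Xia (2016). Theorem 1 adds that any stationary policy of smaller variance must depart from $a_1$, in some state, with probability greater than $\Delta=1507/2401$.

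## 5. Discussion and conclusion

For finite MDPs that are irreducible under every deterministic stationary policy, the convergence theorem of Xia (2016) fails exactly when the output has a critical tie. It holds in full once the algorithm follows such ties. Both the descent of the algorithm and the local optimality of its output come from (3). The reason is that a departure of probability $d$ moves the mean by $O(d)$, so the resulting reduction in variance is $O(d^2)$. For small $d$, this matters only at actions whose first-order cost $D$ is zero.

The proof also simplifies the stopping test. Enumerating combinations of tied actions can require $|\mathcal A|^{|\mathcal S|}-1$ policy evaluations. Algorithm 2 solves one more Poisson equation, with the same coefficient matrix, and inspects at most $|\mathcal S|(|\mathcal A|-1)$ pairs.

Our results assume exact policy evaluation. They do not guarantee global optimality or a polynomial number of iterations.
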